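# Approximating Stable Signed Matrix Products: Matching Bounds on the Number of Probes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random walks estimate a row of a product of $k$ nonnegative matrices at a cost linear in $k$. For signed matrices, the cost of the method of Cohen and Lewis depends on the product of the entrywise absolute values. It can be exponential in $k$ even when the chain is *stable*, meaning that every product of consecutive factors has absolute row sums at most $\Lambda$. We determine how far this can be improved by algorithms that probe the rows of the factors. If each row has at most $s$ nonzeros, the worst-case number of probes needed for additive error $\epsilon$, over all dimensions, is

$$\epsilon^{-2}\exp\left(2\sqrt{k\ln s\,\ln\Lambda}\right),$$

up to a factor polynomial in $k$, $s$, $\Lambda$ and $\log(1/\epsilon)$. If all factors but the last also have at most $s$ nonzeros per column, and these columns can be probed, the constant $2$ becomes $\sqrt2$. The lower bounds allow each probe to return the weights precomputed by Cohen and Lewis. With row probes and fixed $s\ge2$ and $\Lambda>1$, already $O(\log^2 n)$ factors of dimension $n$ can force $n^{1/4-o(1)}$ probes.

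## 1. Introduction

We determine how many rows of a chain of sparse real matrices must be inspected to estimate a row of their product, when none of the subproducts is large. The answer is exponential in the square root of the length of the chain, and we obtain the constant in the exponent. The main part of the paper is the lower bound. It applies to all adaptive randomized probing algorithms, whether or not they are unbiased or use random walks.

Let $\mathbf A_1,\ldots,\mathbf A_k$ be real matrices, let $\mathbf q$ be a query vector with $|\mathbf q|$ nonzeros, and let

$$\mathbf m=\mathbf q^T\mathbf A_1\cdots\mathbf A_k .$$

Cohen and Lewis [4] estimate $\mathbf m$ by random walks in a layered graph, in the tradition of von Neumann and Ulam [7]. Their preprocessing attaches two weights $W^+$ and $W^-$ to each node: the total magnitudes of the positive and of the negative paths from that node to the last layer. All $n$ entries of $\mathbf m$ are then estimated within $\pm\epsilon$ in time $O(|\mathbf q|+kM'^2\epsilon^{-2}\log n)$. Here $M'$ is the sum of the entries of the product when all inputs are replaced by their absolute values.

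The quantity $M'$ can be large for two reasons. Some subproduct may be large, or many paths may cancel while all subproducts stay small. It is natural to hope that a better algorithm would pay only for the first. We show that it must also pay for the second, although much less than $M'^2$ in the worst case.

**Stable products.**

Let $\|\mathbf B\|$ denote the largest $\ell_1$ norm of a row of $\mathbf B$. For $\Lambda>1$, we call the chain *$\Lambda$-stable* if

$$\|\mathbf A_i\cdots\mathbf A_j\|\le\Lambda\qquad\text{for all }1\le i\le j\le k .$$

Chains of stochastic matrices are stable, and the condition is the usual maximum-norm stability of a difference scheme. For a signed example, let every factor be

$$\begin{pmatrix}2&-1\\2&-1\end{pmatrix}.$$

This matrix equals its square, so the chain is $3$-stable. Yet $M'=3^k$ for $\mathbf q=(1,0)$.

The query is given explicitly and satisfies $\|\mathbf q\|_1\le1$. For an integer $s\ge2$ we consider two models of access, indexed by $c$.

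- **Row model ($c=1$).** Every row of every factor has at most $s$ nonzeros. A probe returns the nonzeros of a chosen row.
- **Row-column model ($c=2$).** In addition, every column of $\mathbf A_1,\ldots,\mathbf A_{k-1}$ has at most $s$ nonzeros and can be probed. The last factor is exempt, so it may be a dense vector.

**Bounds on estimation.**

Define

$$F_c=\exp\left(2\sqrt{k\ln s\,\ln\Lambda/c}\right).$$

For every $\Lambda$-stable chain in model $c$, we compute an unbiased estimate $\hat{\mathbf m}$ with $\mathbb E\|\hat{\mathbf m}-\mathbf m\|_2^2\le\epsilon^2$, using an expected

$$O\left(k^2s\Lambda^8\,F_c\,\epsilon^{-2}\right)$$

probes (Theorem 2.3). Conversely, let $\epsilon\le1/12$ and let the dimension be sufficiently large. Then estimating one specified entry within $\pm\epsilon$, with probability $2/3$, requires

$$\Omega\left(\frac{F_c\,\epsilon^{-2}}{k^{10}s^5\Lambda^8\ln(1/\epsilon)}\right)$$

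probes on some $\Lambda$-stable chain (Theorem 4.6). This holds even if probes also return $W^+$ and $W^-$. The same instances require $\Omega(M'^2\epsilon^{-2}/(k^5\Lambda))$ probes, so on them the method of [4] is optimal up to polynomial and logarithmic factors.

These instances have dimension exponential in $k$. For constant error in the row model, we reduce the dimension to a polynomial in the number of probes. For fixed $s$ and $\Lambda$, a chain of $O(\log^2n)$ factors of dimension $n$ can force $n^{1/4-o(1)}$ probes just to identify the larger of two positive, well-separated entries (Theorem 5.1). With $o(\log^2n)$ factors, $n^{o(1)}$ probes suffice.

**Relation to earlier work.**

Apers, Cornelissen and Wang [2] refine the method of [4], and their random-walk bounds also depend on the product of absolute values. Lim and Weare [12] analyze repeated random sparsification of the current vector. Weare and Webber [15] obtain dimension-independent bounds for such a method under $\ell_1$ contractivity assumptions. Our lower bound shows that if contractivity is weakened to stability, no probing method has a dimension-independent cost polynomial in $k$.

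Merging consecutive factors to reduce cancellation is a known technique [9, 13], and so is the splitting of walks [8]. Merging blocks of equal length already gives $e^{O(\sqrt k)}$ for fixed $s$ and $\Lambda$. Our algorithm combines the two techniques in a way that attains the right constant.

Andoni, Krauthgamer and Pogrow [1], and Montanaro and Shao [14], prove lower bounds for linear systems and matrix functions under hypotheses on the *spectral* norm. Such hypotheses do not control the absolute row sums of subproducts. In [1] the matrix is known and only a vector is hidden. That approach cannot work here, because if $\mathbf A_1,\ldots,\mathbf A_{k-1}$ are known, then $O(\Lambda^4\epsilon^{-2})$ sampled rows of $\mathbf A_k$ suffice. We know of no earlier superpolynomial lower bound for stable chains.

Our construction hides the places where paths cancel. An algorithm that cannot find them faces the broadcast process on a tree [5]. We analyze it with a one-sided form of the entropy contraction used by Külske and Formentin [10]. Measuring information per unit of query cost is familiar from the work of Ben-David and Blais [3] on noisy queries.

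Section 2 gives the algorithm. Section 3 constructs the hard chains, and Section 4 proves the lower bound. Section 5 treats polynomial dimension, matrix powers and linear systems.

## 2. The sampling method for stable products

As in [4], we represent a chain by a graph with $k+1$ layers. The nonzeros of $\mathbf A_t$ are weighted edges from layer $t$ to layer $t+1$. Throughout, $\ell=\ln\Lambda$ and $\mathbf e_u$ is the $u$th unit vector. Arithmetic, random choices and dictionary operations have unit cost.

The algorithm moves weighted particles across blocks of consecutive factors. Their number grows by a factor of about $\Lambda^2$ per block, and the blocks become shorter to compensate.

### 2.1. The algorithm

**Proposition 2.1** *Let $\mathbf B$ be a product of at most $cb$ consecutive factors among $\mathbf A_1,\ldots,\mathbf A_{k-1}$, or let $\mathbf B=\mathbf A_k$ and $b=1$. Given $u$, in $O(s^b)$ time and probes we can generate a random pair $(v,\xi)$ such that*

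$$\mathbb E[\xi\,\mathbf e_v^T]=\mathbf e_u^T\mathbf B,\qquad \mathbb E|\xi|\le\Lambda,\qquad|\xi|\le\Lambda^2 .$$

**Proof:** A row of a product of at most $b$ factors is computed in $O(s^b)$ time by following all paths. The same holds for a column, when columns can be probed.

If $c=1$ or $\mathbf B=\mathbf A_k$, compute row $u$ of $\mathbf B$. Select $v$ with probability $|[\mathbf B]_{uv}|/\Lambda$ and set $\xi=\Lambda\operatorname{sign}[\mathbf B]_{uv}$. Here and below the probabilities sum to at most $1$ by stability, and we return $\xi=0$ if nothing is selected.

Otherwise write $\mathbf B=\mathbf B'\mathbf B''$, with at most $b$ factors in each part. Compute row $u$ of $\mathbf B'$ and select $z$ with probability $|[\mathbf B']_{uz}|/\Lambda$. Compute row $z$ of $\mathbf B''$ and select $v$ with probability $|[\mathbf B'']_{zv}|/\Lambda$. The probability of ending at $v$ is

$$\pi_v=\Lambda^{-2}\sum_{z'}|[\mathbf B']_{uz'}|\,|[\mathbf B'']_{z'v}|\ \ge\ \Lambda^{-2}|[\mathbf B]_{uv}| .$$

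Now compute column $v$ of $\mathbf B''$. This yields both $\pi_v$ and $[\mathbf B]_{uv}$. Setting $\xi=[\mathbf B]_{uv}/\pi_v$ gives the three properties. ∎

In this section let

$$r=\left\lceil\sqrt{k\ln s/(c\ell)}\right\rceil,\qquad b_j=\lceil2(r-j)\ell/\ln s\rceil\quad(0\le j<r).$$

Then $\sum_jcb_j\ge cr(r+1)\ell/\ln s\ge k$. Divide $\mathbf A_1,\ldots,\mathbf A_{k-1}$, from left to right, into blocks of $cb_0,cb_1,\ldots$ factors, shortening the last block if necessary. Let $\mathbf A_k$ be one further block. Denote the block products by $\mathbf B_0,\ldots,\mathbf B_J$. We have $J\le\min\{r,k-1\}$.

**Algorithm 2.2** [Estimate a stable product]

- For every $q_u\ne0$, create a particle at $u$ with weight $q_u$.
- For $j=0,\ldots,J$, with $\tau_j=\epsilon^2/(2k\Lambda^{j+6})$:
  1. **Split.** Replace each particle of weight $w$ by $K$ particles of weight $\tau_j\operatorname{sign}w$. Here $K$ is $|w|/\tau_j$, rounded at random to an adjacent integer so as to preserve its mean.
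  2. **Move.** For each particle, apply Proposition 2.1 to $\mathbf B_j$ and the particle's position. Move it to $v$ and multiply its weight by $\xi$. Discard it if $\xi=0$.
- Let $\hat m_v$ be the total weight of the particles at $v$.

Different particles make independent random choices.

### 2.2. Correctness and running time

**Theorem 2.3** *For a $\Lambda$-stable chain in model $c$ and a query with $\|\mathbf q\|_1\le1$, Algorithm 2.2 satisfies $\mathbb E\hat{\mathbf m}=\mathbf m$ and $\mathbb E\|\hat{\mathbf m}-\mathbf m\|_2^2\le\epsilon^2$. It makes an expected $O(k^2s\Lambda^8F_c\epsilon^{-2})$ probes. Its expected time is bounded by the same quantity plus $O(|\mathbf q|)$.*

**Proof:** Let $S_j$ be the total absolute weight before round $j$. Splitting preserves its expectation, and moving multiplies its expectation by at most $\Lambda$. Hence $\mathbb ES_j\le\Lambda^j$.

At any moment, consider the sum over all particles of $w\,\mathbf e_u^T\mathbf C$. Here $u$ and $w$ are the position and weight of the particle, and $\mathbf C$ is the product of the blocks not yet crossed. This sum is a martingale that starts at $\mathbf m$ and ends at $\hat{\mathbf m}$. Every row of $\mathbf C$ has Euclidean norm at most $\Lambda$.

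Since $\operatorname{Var}K\le|w|/\tau_j$, the split in round $j$ adds at most $\tau_j\Lambda^2\,\mathbb ES_j$ to the mean squared error. It produces $\mathbb ES_j/\tau_j$ particles in expectation, and the move of each adds at most $\tau_j^2\Lambda^6$. The round therefore adds at most $2\tau_j\Lambda^{j+6}=\epsilon^2/k$. There are at most $k$ rounds.

A move in round $j$ costs $O(s\Lambda^{2(r-j)})$, and the expected number of moves is at most $2k\Lambda^{2j+6}\epsilon^{-2}$. The total is $O(k^2s\Lambda^{2r+6}\epsilon^{-2})$. Finally, $\Lambda^{2r}\le\Lambda^2F_c$. ∎

## 3. Hard stable products

The construction is recursive. A node holding a bit spreads a weight of almost $\Lambda$ over a large tree. About a $1/\Lambda$ fraction of the leaves lead to *true* children, which carry the bit. Almost all other leaves are joined in pairs, with opposite signs, to *decoy* children. The decoys cancel exactly, which keeps the chain stable. However, a decoy looks like a true child until both of its leaves have been found.

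### 3.1. The construction

**Parameters.**

Fix $k,s,\Lambda,c$ and $0<\epsilon\le1/12$. Let

$$N=\lceil10/\epsilon^2\rceil,\qquad\delta=\frac1{30k^2\Lambda},\qquad\lambda=\Lambda e^{-1/(10k)} .$$

Let $R=s^a$ be the least power of $s$ with $R\ge3\Lambda\delta^{-2}\ln(400Ns^k)$, and let $\mu=(1-\delta)R$. Thus

$$R=O\left(k^5s^2\Lambda^3\ln(1/\epsilon)\right).\tag{1}$$

We now choose $r$ anew. If $\ell<1/k$, let $r=0$. Otherwise let $r$ be the largest nonnegative integer with

$$cr(r+1)\ell/\ln s+r(a+3)\le k-1 .\tag{2}$$

For $0\le j<r$, let $b_j=\lceil2(r-j)\ell/\ln s\rceil$ and $D_j=s^{b_j}$. Then $D_j\ge\max\{2,\Lambda^{2(r-j)}\}$. If $r\ge1$, then $\ell\ge1/k$, which gives $\lambda>1$ and $\mu\ge R/\lambda$.

**Proposition 3.1** $\Lambda^{2r}\le F_c\le\Lambda^{2r+4}Rs^3$.

**Proof:** The first inequality follows from $cr^2\ell/\ln s\le k$. For the second, if $\ell<1/k$, then $F_c\le e^{2\sqrt{\ln s}}\le es$. Otherwise (2) fails for $r+1$, so

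$$k\le c(r+2)^2\ell/\ln s+(r+2)(a+3).$$

Multiplying by $\ell\ln s/c$ and completing the square gives

$$k\ell\ln s/c\le\left((r+2)\ell+\tfrac12(a+3)\ln s\right)^2 .$$

Take square roots, double, and exponentiate. ∎

**Random trees.**

**Definition 3.2** For a *bit* $x\in\{-1,+1\}$, we define a random *level-$j$ tree* $\mathcal T_j(x)$. The tree $\mathcal T_r(x)$ consists of the bit alone. For $j<r$, the tree has the bit $x$, a list of $D_j$ *buckets*, and children of three kinds, joined to the buckets by signed *links*. Every child $u$ has a uniform bit $x_u$ and its own tree $\mathcal T_{j+1}(x_u)$.

1. Each bucket has a Poisson number of *true children*, with mean $R/\lambda$. A true child $u$ has one link, of sign $xx_u$.
2. Each unordered pair of distinct buckets has a Poisson number of *decoys*, with mean $(\mu-R/\lambda)/(D_j-1)$. A decoy has a link from each of its two buckets. The two links have opposite signs, and the positive one is chosen uniformly.
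3. A bucket with fewer than $R$ links receives *fillers* until it has $R$. A filler has one link, of uniform sign.

The links of each bucket are listed in uniformly random order. All random choices are independent, subject to these rules.

Before fillers are added, the number of links of a bucket is Poisson with mean $\mu$.

**The graph of a tree.**

For $j<r$, a level-$j$ tree is represented by a *root* node followed by a complete $s$-ary out-tree of depth $b_j+a$. Edges leaving the root have weight $\lambda/s$, and the other edges have weight $1/s$. The nodes at depth $b_j$ represent the buckets. The $R$ leaves below each of them are its *ports*.

The first $R$ links of a bucket become edges, one leaving each port, with weight equal to the sign of the link. Further links are omitted. A child that is left without a link is omitted along with its descendants.

In the row model, a link ends at the root of its child. In the row-column model, the root of each child is preceded by its own complete $s$-ary in-tree of depth $b_j$, with edges of weight $1$ directed toward that root. The links of the child end at distinct, uniformly random leaves of this in-tree. The remaining leaves have no incoming edges.

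The graphs of all level-$j$ trees occupy the same $cb_j+a+1$ consecutive factors, which we call *stage $j$*. By (2), the stages use at most $k-1$ factors. From the root of a level-$r$ tree with bit $x$, a path of unit-weight edges leads to layer $k$. Its last node has edges of weights $x/2$ and $-x/2$ to the first and second of two common *sinks*, which form layer $k+1$.

**The chain.**

Fix $y\in\{-1,+1\}$. Draw $N$ independent bits with mean $8\epsilon y$, and a level-$0$ tree for each. Their roots form the first layer, and $\mathbf q$ gives each root weight $1/N$.

The graph always meets the sparsity conditions of model $c$. Counting stage by stage, each layer has at most $Ns^k$ nodes, and there are at most $Ns^k$ buckets in all. The nodes in each of the layers $2,\ldots,k$ receive distinct uniformly random indices from $\{1,\ldots,n\}$, where $n=102(Ns^k)^2$. Unused indices correspond to zero rows and columns.

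### 3.2. Correctness

Call a bucket *good* if its number of true children is within $(1\pm\delta)R/\lambda$ and its number of links before filling is within $(1\pm\delta)\mu$. A good bucket has no omitted links and at most $2\delta R$ fillers.

For a root $v$ with bit $x_v$, define $g(v)$ by writing the total weight of the paths from $v$ to the first sink as $x_vg(v)/2$.

**Proposition 3.3** *With probability at least $0.99$, all buckets in the graph are good. In that case the chain is $\Lambda$-stable, and $0.89\le g(v)\le1.11$ for every root $v$.*

**Proof:** The case $r=0$ is immediate, so let $r\ge1$. By the Poisson Chernoff bound, a bucket fails to be good with probability at most $4\exp(-\delta^2R/(3\Lambda))\le1/(100Ns^k)$. Generate the graph level by level and apply the union bound.

Suppose all buckets are good, and let $\eta=3\delta\Lambda=1/(10k^2)$. Consider the row of a root $v$ in the product of stage $j$. Every link contributes $\pm\lambda/(D_jR)$, and the two contributions to a decoy cancel. The entries at true children have total magnitude within $1\pm\delta$. The entries at fillers have total magnitude at most $2\delta\lambda$. The product of a whole stage therefore has norm at most $1+\eta$.

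The first factor of a stage has norm $\lambda$, and every other factor has norm $1$. An interval of factors contains at most one first factor whose stage does not lie wholly in the interval. The product of the interval thus has norm at most $\lambda(1+\eta)^k\le\Lambda$.

At level $r$ we have $g=1$. At level $j<r$,

$$g(v)=\frac{\lambda}{D_jR}\Big(\sum_{u\text{ true}}g(u)+\sum_{u\text{ filler}}\pm g(u)\Big).$$

If $|g(u)-1|\le\alpha$ for all children, then $|g(v)-1|\le\eta+(1+\eta)\alpha$. By induction, $|g(v)-1|\le(1+\eta)^k-1<0.11$. ∎

**Proposition 3.4** *With probability at least $0.98$, all buckets are good and $ym_1>\epsilon$.*

**Proof:** Negating the bit and all top-level links of a level-$0$ tree maps the law of $\mathcal T_0(x)$ to that of $\mathcal T_0(-x)$. It preserves $g$ at the root and the goodness of every bucket. These data are therefore independent of the root bits.

Condition on them, with all buckets good. Then $ym_1=\frac1{2N}\sum_vyx_vg(v)$ has mean at least $3.56\epsilon$ and variance at most $1/(3N)\le\epsilon^2/30$. By Chebyshev's inequality, it exceeds $\epsilon$ with probability at least $0.99$. ∎

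**Proposition 3.5** *For the nodes of this graph, $W^+$ and $W^-$ depend only on the layer. Moreover, $M'=\lambda^r$.*

**Proof:** Within a layer, every node has the same absolute row sum. It is $\lambda$ at the start of a stage and $1$ elsewhere. This determines $W^++W^-$ and $M'$. Exchanging the two sinks reverses the sign of a path, so $W^+=W^-$ in layers $1,\ldots,k$. ∎

Returning these weights with a probe thus gives no additional information.

## 4. The lower bound

We first replace probing by a game on the random trees. We then bound the information obtained per unit of cost in that game.

### 4.1. From probes to a game

An algorithm is *local* if it works on the graph without indices, and probes only first-layer nodes and nodes shown to it by earlier probes. It can tell whether two nodes shown to it are equal.

**Proposition 4.1** *Fix a graph with at most $w$ nodes per layer, and give layers $2,\ldots,k$ random indices from $\{1,\ldots,n\}$. If $n\ge w+Q+100wQ$, then an algorithm making at most $Q$ probes can be simulated, within total variation distance $0.01$, by a local algorithm making at most $Q$ probes.*

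**Proof:** The simulator gives each newly shown node a uniform index among those not yet shown or probed in its layer. It answers a probe of any other index with an empty list. The two runs can be coupled to agree until such an index belongs to a node. This has probability at most $w/(n-w-Q)\le1/(100Q)$ at each probe. ∎

Let $T_j=\lfloor\delta(D_j-1)\rfloor+1$ for $j<r$, and let $T_r=1$. Then $T_j\le D_j-1$ for $j<r$, and

$$T_j\ge\tfrac12\delta\Lambda^{2(r-j)}\qquad(0\le j\le r).\tag{3}$$

In the *game*, a randomized strategy starts with access to one or more trees. It performs a bounded number of the following operations, each on an accessible tree of some level $j$.

- **Open**, at cost $1$. This is allowed when $j<r$, at most $T_j$ times per tree. The $i$th call returns the links of bucket $i$, in order and with signs. It says which links lead to fillers, and which lead to children returned earlier, identifying those children. The trees of all these children become accessible.
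- **Reveal**, at cost $T_j$. This returns the entire tree, including its bit.

**Proposition 4.2** *In either model, a local algorithm making at most $Q$ probes can be simulated exactly by a strategy of expected cost at most $2Q$, for every choice of the level-$0$ bits.*

**Proof:** The shapes and weights of the out-trees, in-trees and paths are fixed. Only three kinds of probes therefore need information from the game, and they need none within a tree that has been revealed.

*The row of a node in layer $k$.* Reveal its level-$r$ tree, at cost $1$.

*The row of a port.* If no bucket has yet been assigned to the position above this port, open the next bucket and assign it there. This gives the correct distribution. Indeed, conditional on everything returned so far, the joint law of the unopened buckets is invariant under permuting them.

If $T_j$ buckets are already open, reveal the tree instead. Whenever a tree is revealed, assign its remaining buckets to the remaining positions in increasing order, and do the same for its descendants. This is correct by the same invariance. Charge the reveal to the $T_j$ earlier calls of Open. The total cost is at most $2$ per port probe.

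*The column of a leaf of an in-tree* (only for $c=2$). Let $u$ be a child of a level-$j$ tree. When $u$ is first returned, choose a uniform leaf for the link just returned, and a uniform second leaf $z_u$ among the other $D_j-1$. Make both choices whatever the kind of $u$. If $u$ has a second link, that link will end at $z_u$.

Call $z_u$ *secret* until a second link of $u$ is returned or the parent tree is revealed. If the algorithm probes $z_u$ while it is secret, reveal the parent tree. Every other leaf probe can be answered from what is known.

To bound the cost of these reveals, fix all randomness except $z_u$. The run does not depend on $z_u$ while it is secret and has not been probed. Suppose that this run, if it never hit $z_u$, would probe $t$ distinct candidate leaves during that period. A hit then has probability $t/(D_j-1)$, so its expected cost is at most $t$. The expected number of candidate leaves actually probed is at least

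$$\sum_{i=1}^t\left(1-\frac{i-1}{D_j-1}\right)\ge\frac t2 .$$

Summing over the children in order of appearance, the expected cost is at most twice the expected number of leaf probes. ∎

### 4.2. Two properties of relative entropy

We write $\mathrm{KL}$ for relative entropy, with natural logarithms. Given distributions $P_{+1}$ and $P_{-1}$ and a number $0<\rho<1$, let

$$P_x^\rho=\frac{1+\rho}2P_x+\frac{1-\rho}2P_{-x} .$$

**Proposition 4.3**

$$\mathrm{KL}(P^\rho_x\|P^\rho_{-x})\le\rho^2\left(\frac{1+\rho}2\,\mathrm{KL}(P_x\|P_{-x})+\frac{1-\rho}2\,\mathrm{KL}(P_{-x}\|P_x)\right).$$

**Proof:** Let $\nu=(P_x+P_{-x})/2$ and write $dP_{\pm x}=(1\pm t)\,d\nu$, so that $\mathbb E_\nu t=0$. We may assume $|t|<1$ almost surely, since otherwise the right side is infinite. Put

$$\phi(t)=(1+t)\ln\frac{1+t}{1-t}-2t=2\sum_{i\ge1}t^{2i}\left(\frac1{2i-1}+\frac t{2i+1}\right).$$

In order of appearance, the three divergences in the statement are $\mathbb E_\nu\phi(\rho t)$, $\mathbb E_\nu\phi(t)$ and $\mathbb E_\nu\phi(-t)$. Let

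$$\beta_i=2t^{2i}\left(\frac1{2i-1}+\frac{\rho t}{2i+1}\right)\ge0 .$$

Then

$$\phi(\rho t)=\sum_i\rho^{2i}\beta_i\le\rho^2\sum_i\beta_i=\rho^2\left(\frac{1+\rho}2\phi(t)+\frac{1-\rho}2\phi(-t)\right).$$

Take expectations. ∎

The weights on the right are exactly those of the mixture $P_x^\rho$. This lets us pass expected costs through the recursion without losing a constant factor per level. Such a loss would change the exponent.

The next statement is the usual decomposition of divergence for adaptive sampling (compare [11]). A *transcript* includes the random choices of the strategy.

**Proposition 4.4** *Let $X_1,\ldots,X_d$ be independent discrete objects, with laws $\nu_i$ under a first hypothesis and $\nu_i'$ under a second. A strategy $\Sigma$ adaptively evaluates functions of one object at a time. Let $\Sigma_i$ be the strategy on $X_i$ alone that runs $\Sigma$ after drawing every other $X_h$ from $\nu_h$. Then the divergence between the transcripts of $\Sigma$ under the first and second hypotheses is the sum of the corresponding divergences for the $\Sigma_i$.*

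**Proof:** Given a transcript, let $E_i$ be the set of values of $X_i$ consistent with it. Its log-likelihood ratio is $\sum_i\ln(\nu_i(E_i)/\nu'_i(E_i))$. The $i$th term is also the log-likelihood ratio for $\Sigma_i$. Under the first hypothesis, $E_i$ has the same law in the two runs. Take expectations. ∎

Under the first hypothesis, the expected costs of the $\Sigma_i$ also add up to that of $\Sigma$.

### 4.3. Information per unit of cost

Let $\theta=e^{1/(2k)}/\Lambda$. If $r\ge1$, then $\theta\le e^{-1/(2k)}\le1-1/(3k)$. Define

$$\gamma_{r+1}=0,\qquad\gamma_j=\theta^2\gamma_{j+1}+18k^2/T_j\quad(0\le j\le r).$$

By (3), and since $\theta^{2j}\le e\Lambda^{-2j}$ for $j\le k$,

$$\gamma_0=18k^2\sum_{j=0}^r\frac{\theta^{2j}}{T_j}=O\left(k^5\Lambda^{1-2r}\right).\tag{4}$$

**Proposition 4.5** *Consider a strategy on one level-$j$ tree. Let $P_x$ be the law of its transcript on $\mathcal T_j(x)$, and let $C$ be its cost. For $x=\pm1$ and $0<\rho\le1-1/(3k)$,*

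$$\mathrm{KL}(P_x^\rho\|P_{-x}^\rho)\le\rho^2\gamma_j\,\mathbb E_{P_x^\rho}C .$$

**Proof:** We use downward induction on $j$. Let $\Sigma'$ be the strategy stopped just before it reveals the level-$j$ tree itself, if it ever does. Let $P'_x$ and $C'$ be the transcript law and cost of $\Sigma'$.

*Before the reveal.* We claim that, for both values of $x$,

$$\mathrm{KL}(P'_x\|P'_{-x})\le\theta^2\gamma_{j+1}\,\mathbb E_{P'_x}C' .\tag{5}$$

For $j=r$ both sides vanish. For $j<r$, write $D=D_j$ and $T=T_j$. The strategy $\Sigma'$ opens only buckets among the first $T$. Call a child *external* if it is not a filler and has exactly one link in these buckets.

Let $Z$ consist of the ordered lists of links of these $T$ buckets, with all the information that Open returns. Include in $Z$ the complete trees of their fillers, and of the decoys that have both links there. The law of $Z$ does not depend on $x$, because the sign of an external link is uniform whether its child is true or a decoy. We give $Z$ to the strategy for free, which can only increase the divergence.

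The external children of a bucket are its true children and its decoys shared with buckets beyond $T$. Their counts are independent Poisson variables, and they are independent for different buckets among the first $T$. The total mean per bucket is

$$\mu'=\frac R\lambda+\left(\mu-\frac R\lambda\right)\frac{D-T}{D-1}\ge(1-\delta)\mu .$$

Conditional on $Z$, the external children are therefore independently true, each with probability

$$\rho_0=\frac{R}{\lambda\mu'}\le\frac1{\lambda(1-\delta)^2}\le\theta .$$

An external child whose link has sign $\sigma$ has bit $x\sigma$ if it is true, and a uniform bit otherwise. So its bit equals $x\sigma$ with probability $(1+\rho_0)/2$, and the external trees are conditionally independent. Apply Proposition 4.4 to these trees, and the induction hypothesis, with parameter $\rho_0$, to each term. Averaging over $Z$ gives (5).

Proposition 4.3 and (5) now give

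$$\mathrm{KL}(P'^\rho_x\|P'^\rho_{-x})\le\rho^2\theta^2\gamma_{j+1}\,\mathbb E_{P_x^\rho}C .\tag{6}$$

*The reveal.* Fix a transcript of $\Sigma'$ that is followed by a reveal. Given this transcript and the actual bit of the tree, the continuation has the same law under $P^\rho_x$ and $P^\rho_{-x}$. Its divergence is thus at most the divergence between the two posterior laws of that bit.

These posteriors are either the same point mass, or have log-odds that differ by

$$\Delta=2\ln\frac{1+\rho}{1-\rho}\le\frac{4\rho}{1-\rho}\le12k\rho .$$

Two Bernoulli laws whose log-odds differ by $\Delta$ have divergence at most $\Delta^2/8$, since the second derivative of $\ln(1+e^t)$ is at most $1/4$. The reveal has probability at most $\mathbb E_{P^\rho_x}C/T_j$. By the chain rule, it adds at most $18k^2\rho^2\,\mathbb E_{P^\rho_x}C/T_j$ to (6). This completes the induction. ∎

### 4.4. The number of probes

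**Theorem 4.6** *Let $k\ge1$, $s\ge2$, $\Lambda>1$, $0<\epsilon\le1/12$ and $c\in\{1,2\}$. There are a query with $\|\mathbf q\|_1=1$ and a family of $\Lambda$-stable chains in model $c$, of dimension $O(s^{2k}\epsilon^{-4})$ and with a common value of $M'$, for which the following holds. Suppose an algorithm estimates $m_1$ within $\pm\epsilon$, with probability at least $2/3$, on every member of the family. Then on some member its expected number of probes is*

$$\Omega\left(\frac1{\epsilon^2}\max\left\{\frac{F_c}{k^{10}s^5\Lambda^8\ln(1/\epsilon)},\ \frac{M'^2}{k^5\Lambda}\right\}\right).$$

*The implied constant is absolute. The bound also holds if probes return $W^+$ and $W^-$.*

**Proof:** The family consists of the chains of Section 3 in which all buckets are good. By Proposition 3.5, we may ignore $W^\pm$. Let $Q_0$ be the largest expected number of probes over the family, and stop the algorithm after $Q=\lfloor50Q_0\rfloor$ probes. This lowers its success probability by at most $0.02$. We show that

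$$Q=\Omega\left(\frac{\Lambda^{2r}}{k^5\Lambda\,\epsilon^2}\right).\tag{7}$$

Since $\Lambda^{2r}\le s^k$, this holds if $Q>Ns^k$. Otherwise Proposition 4.1 applies with $w=Ns^k$.

Use the sign of the estimate as a guess for $y$. By Propositions 3.4, 4.1 and 4.2, we obtain a strategy of expected cost at most $2Q$. For each $y$, it is correct with probability at least $2/3-0.02-0.02-0.01>0.6$. Its transcripts for the two values of $y$ are at total variation distance at least $0.2$. By Pinsker's inequality, their divergence is at least $0.08$.

Given $y$, the $N$ trees are independent. Apply Proposition 4.4, and then Proposition 4.5 with $\rho=8\epsilon\le2/3$. This gives

$$0.08\le(8\epsilon)^2\gamma_0\cdot2Q ,$$

and (7) follows from (4).

The first bound of the theorem follows from (7), Proposition 3.1 and (1). The second follows from (7) and $M'=\lambda^r\le\Lambda^r$. ∎

We also record a version for one tree.

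**Corollary 4.7** *Suppose a local algorithm makes at most $Q$ probes in the graph of $\mathcal T_0(x)$ and, for each $x$, outputs $x$ with probability at least $0.6$. Then $Q=\Omega(\Lambda^{2r-1}/k^5)$.*

**Proof:** Apply Proposition 4.2 and take $\rho=1/2$. The laws $P^\rho_{+1}$ and $P^\rho_{-1}$ are at total variation distance at least $0.1$. Pinsker's inequality and Proposition 4.5 give $0.02\le\gamma_0Q/2$. ∎

## 5. Extensions

### 5.1. Polynomial dimension

For nonnegative factors, [4] isolates a well-separated largest entry with a number of samples governed by $\sum_im_i/\max_im_i$. In the next theorem $\mathbf m$ is positive and this ratio is less than $2$.

**Theorem 5.1** *Fix $s\ge2$ and $\Lambda>1$. For every sufficiently large $n$, there are a nonnegative query with $\|\mathbf q\|_1=1$ and a family of $\Lambda$-stable chains in the row model such that:*

1. *each chain has $O(\log^2n)$ factors, all of dimension at most $n$;*
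2. *$\mathbf m$ has two entries, which are positive and differ by at least $1/4$;*
3. *identifying the larger entry with probability $2/3$ requires $n^{1/4}/\log^{O(1)}n$ expected probes in the worst case.*

**Proof:** Take the parameters of Section 3 with $c=1$, $\epsilon=1/12$ and a large $k$ chosen below. Put $G=\Lambda^{2r}$. By Proposition 3.1,

$$F_1/k^{O(1)}\le G\le F_1=e^{\Theta(\sqrt k)} .$$

We use one level-$0$ root, with bit $x$, and let different parents share children. For every level $1\le j\le r$ and every bit $x'$, create a *pool* of $L=100\lceil G\rceil^2$ roots with bit $x'$. Every root at a level below $r$ independently draws its buckets, links and child bits as in Definition 3.2. Each child is then identified with an independent uniform member of the next level's pool for its bit. Roots at level $r$ are joined to the sinks as before.

There are $e^{O(\sqrt k)}\le s^k$ buckets, so all are good with probability at least $0.99$. Identifying children does not increase the norm of a row, and it leaves the recurrence for $g$ unchanged. Hence the conclusions of Proposition 3.3 still hold.

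Add a second first-layer node, followed by a path of unit-weight edges that ends with an edge of weight $1/2$ to each sink. Give this node query weight $2/3$, and give the root $v$ weight $1/3$. Then

$$\mathbf m=\left(\frac13+\frac{xg(v)}6,\ \frac13-\frac{xg(v)}6\right).$$

This proves the second property, and the larger entry determines $x$.

Each layer has at most $w=O(G^3R)$ nodes. Choose $k$ maximal subject to $w+G+100wG\le n$, and assign random indices from $\{1,\ldots,n\}$. Increasing $k$ by one changes $F_1$ by a bounded factor. It follows that $k=O(\log^2n)$ and $G\ge n^{1/4}/\log^{O(1)}n$.

Stop an algorithm after $Q$ probes, as in Theorem 4.6. We may assume $Q\le G$, and make the algorithm local by Proposition 4.1. A row probe shows the root of at most one child. Until two distinct children shown are identified with the same pool member, the run can be coupled exactly with a run on $\mathcal T_0(x)$. Such a coincidence has probability at most $Q^2/L\le0.01$.

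The local algorithm therefore finds the bit of $\mathcal T_0(x)$ with probability at least $2/3-0.05>0.6$. Corollary 4.7 gives $Q=\Omega(G/k^5)$. ∎

The order $\log^2n$ cannot be reduced. If $k=o(\log^2n)$, Theorem 2.3 with a small constant $\epsilon$ solves the problem with $n^{o(1)}$ probes.

### 5.2. Powers and linear systems

Let $\mathbf H$ be the weighted adjacency matrix of the whole layered graph of a $\Lambda$-stable chain. Then $\|\mathbf H^t\|\le\Lambda$ for all $t$, and the product of the chain is a block of $\mathbf H^k$. In the row model, Theorem 4.6 therefore holds with all factors equal to one power-bounded matrix. The dimension grows by a factor of at most $k+1$.

Sublinear algorithms are known for one coordinate of a well-conditioned diagonally dominant system [1, 6]. The next corollary shows that a bound on the maximum-norm condition number $\kappa=\|\mathbf S\|\,\|\mathbf S^{-1}\|$ does not by itself give a cost polynomial in $\kappa$.

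**Corollary 5.2** *Consider estimating a specified coordinate of the solution of $\mathbf S\mathbf z=\mathbf f$ within $\pm\|\mathbf z\|_\infty/5$, with probability $2/3$. The matrix $\mathbf S$ need not be symmetric, and reading an entry of $\mathbf f$ counts as a probe.*

1. *With row probes, $n^{1/4-o(1)}$ probes are necessary for systems of dimension at most $n$, with at most three nonzeros per row and $\kappa=O(\log^2n)$.*
2. *With row and column probes, $e^{\Omega(\sqrt{\kappa_0})}$ probes are necessary for systems of dimension $2^{O(\kappa_0)}$, with at most three nonzeros per row and column and $\kappa\le\kappa_0$.*

**Proof:** Take $s=\Lambda=2$. Let $\mathbf H$ now be the adjacency matrix of layers $1,\ldots,k$, and let $\mathbf S=\mathbf I-\mathbf H$. Let $\mathbf f$ equal the first column of $\mathbf A_k$ on layer $k$ and vanish elsewhere. Each probe of the system is answered by at most one probe of the chain.

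Since $\mathbf S^{-1}=\sum_{t<k}\mathbf H^t$, we have $\kappa\le6k$. Stability gives $\|\mathbf z\|_\infty\le2$, so the permitted error is at most $0.4$. At a level-$0$ root $v$ we have $x_vz_v=g(v)/2>0.44$, so the estimate determines $x_v$.

The first statement follows from Theorem 5.1. For the second, use the graph of one tree with $c=2$, and apply Propositions 3.1, 3.3 and 4.1 and Corollary 4.7. ∎

## 6. Discussion

Stability reduces the worst-case cost of cancellation from exponential in $k$ to exponential in $\sqrt k$, and no probing algorithm can improve the constant in the exponent. The upper and lower bounds reflect the same balance. After $j$ stages of unresolved cancellation, about $\Lambda^{2j}$ nodes must be examined. Resolving the next $b$ factors at one of them costs $s^{b/c}$ probes.

The lower bounds concern factors that are reached through probes, as when they are defined implicitly or are too large to read. They allow the weights of [4], but not arbitrary preprocessing. Our hard chains have only two output columns, so an algorithm that reads a whole chain can multiply it out in linear time.

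We have not optimized the polynomial factors or the exponent $1/4$ in Theorem 5.1. We also do not know the cost of estimating an entry when both the row sums and the column sums of all subproducts are bounded in absolute value.
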